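\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{The first eigenvalue of isoparametric submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the first eigenvalue of the Laplacian on every compact connected isoparametric submanifold of Euclidean space, and on its focal submanifolds. For the isoparametric submanifold itself, it equals the spectral gap of a random walk on the Weyl group. In the irreducible case this gap is the smallest eigenvalue of minus the Hessian of the log volume, unless one multiplicity exceeds twice the other, when it is the minimum of that number and a second explicit one. It follows that a compact connected isoparametric submanifold that is minimal in the unit sphere has first eigenvalue equal to its dimension, which extends the theorem of Tang and Yan on Yau's conjecture to all codimensions. We also obtain the spectral gaps of the matrix orbits that evolve by the rectangular finite free heat flow.
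\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

On a compact connected Riemannian manifold $M$, a solution of the heat equation $\partial_t u=\Delta u$ converges to its mean at an exponential rate given by the \emph{first eigenvalue}
\[
\lambda_1(M)=\min\left\{\frac{\int_M|\nabla f|^2}{\int_M f^2}\ :\ f\neq 0,\ \int_M f=0\right\}.
\]
If $M$ is an $n$-dimensional minimal submanifold of the unit sphere, then the coordinate functions are eigenfunctions with eigenvalue $n$ \cite{Tak}, so $\lambda_1(M)\le n$. Yau \cite{Yau} conjectured that equality holds for embedded hypersurfaces.

The main test cases are the \emph{isoparametric} hypersurfaces, those with constant principal curvatures. After work of Muto--Ohnita--Urakawa \cite{MOU}, Kotani \cite{Kot} and Muto \cite{Muto}, the conjecture was proved for this class by Tang and Yan \cite{TY}. Ge and Yang \cite{GY} recently gave a second proof, using an estimate for spinors along curvature spheres. Less is known about the other members of an isoparametric family. The non-minimal hypersurfaces with at least two principal curvatures satisfy $\lambda_1<n$ \cite{PS}. The focal submanifolds have $\lambda_1$ equal to their dimension in a certain range \cite{TY,TXY}, while eigenfunctions found by Solomon \cite{Sol} show that this can fail outside it. The value of $\lambda_1$ was left open in \cite{TY,TXY} for infinitely many focal submanifolds with four principal curvatures, and for three of the four with six.

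In probability theory, spectral gaps can sometimes be found by reduction to a much smaller system. The model result is Aldous' conjecture, proved by Caputo, Liggett and Richthammer \cite{CLR}: a random walk on the symmetric group generated by weighted transpositions has the same gap as the walk of a single particle. Versions for other Coxeter groups are studied in \cite{Kas,Cesi,CD}, and versions with continuous state space in \cite{AP,CQS}.

These two subjects meet in a recent paper of Cuenca and McSwiggen \cite{CM}. They show that the rectangular finite free heat flow, a dynamical system on polynomials with roots $x_1^2>\dots>x_d^2$, is the gradient flow of the entropy
\begin{equation}\label{eq:rect-entropy}
H(x)=(d'-d)\sum_i\log x_i+\sum_{i<j}\log(x_i^2-x_j^2).
\end{equation}
Up to a constant, $H(x)$ is the log volume of the manifold of real $d\times d'$ matrices with singular values $x_i$. The flow expands this manifold by mean curvature, and after rescaling it converges to a minimal submanifold of a sphere, described by the zeros of a Laguerre polynomial. The rate of convergence is governed by the Hessian of $H$. Related flows appear in \cite{LT,HIM}.

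In this paper we show that the same Hessian, together with one further matrix, determines $\lambda_1$ of the manifold itself. The natural setting is that of \emph{isoparametric submanifolds} of $\R^N$ in the sense of Terng \cite{Terng}: the normal bundle is flat, and the principal curvatures along parallel normal fields are constant. This class contains the isoparametric hypersurfaces of spheres and the principal orbits of isotropy representations of symmetric spaces.

Let $M^n\subset\R^N$ be a compact connected isoparametric submanifold that lies in no hyperplane. It lies on a sphere, which we center at the origin. The parallel normal fields $\xi\colon M\to\R^N$ form a Euclidean space $V$ of dimension $r=N-n$. On $V$ there acts a Weyl group $W$, with a set $R$ of unit roots, reflections $s_\alpha$, and invariant multiplicities $m_\alpha\ge1$. Let $C$ be the open chamber containing the position vector field, and $R_+$ the corresponding positive roots. For $x\in\overline C$ put
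\[
M_x=\{x(p)\ :\ p\in M\}.
\]
If $x\in C$, then $M_x$ is an isoparametric submanifold parallel to $M$, with log volume $H(x)=\sum_{\alpha\in R_+}m_\alpha\log\ip{\alpha}{x}$ up to a constant. If $x\in\partial C$, then $M_x$ is a \emph{focal submanifold}. We call $M$ \emph{irreducible} if $W$ is. In general $M$ and all the $M_x$ split into products according to the irreducible factors of $W$. Since $\lambda_1$ of a product is the minimum over its factors of positive dimension, it is enough to treat the irreducible case.

\subsection{Overview and main results}

For $x\in C$, consider the continuous-time random walk on $W$ that jumps from $w$ to $ws_\alpha$ at rate $m_\alpha/(2\ip{\alpha}{x}^2)$, for each $\alpha\in R_+$. Let $\gamma(x)$ be its spectral gap. For nonzero $x\in\overline C$, define
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\min_{\xi\in V,\ |\xi|=1}\ \sum_{\alpha\in R_+}m_\alpha\frac{\ip{\alpha}{\xi}^2}{\ip{\alpha}{x}^2},
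\end{equation}
with the conventions $0/0=0$ and $t/0=+\infty$ for $t>0$. When $x\in C$, this is the smallest eigenvalue of $-D^2H(x)$.

An irreducible $W$ has at most two orbits of roots. Suppose that there are two, $R_1$ and $R_2$, with multiplicities $m_1$ and $m_2$. Then $W=W_1\rtimes W'$, where $W_1$ is generated by the reflections in $R_1$, and $W'$ by the simple reflections in $R_2$. The root system $R'$ of $W'$ has type $A$. For $\alpha\in R_2$, the image of $s_\alpha$ in $W'$ is a reflection $s_{\bar\alpha}$ with $\bar\alpha\in R'_+$. Define
\begin{equation}\label{eq:Lambda-prime}
\Lambda'(x)=\min_{\eta\in\operatorname{span}R',\ |\eta|=1}\ \sum_{\alpha\in R_2\cap R_+}m_2\frac{\ip{\bar\alpha}{\eta}^2}{\ip{\alpha}{x}^2}.
\end{equation}
We call $M$ \emph{unbalanced} if there are two orbits and they can be numbered so that $m_1>2m_2$, and we then use this numbering. Otherwise $M$ is \emph{balanced}.

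\begin{theorem}\label{thm:main}
Let $M$ be a compact connected irreducible isoparametric submanifold, as above.
\begin{enumerate}
\item[(a)] For every $x\in C$, we have $\lambda_1(M_x)=\gamma(x)$.
\item[(b)] For every nonzero $x\in\overline C$, we have
\[
\lambda_1(M_x)=\begin{cases}\Lambda(x),&\text{if $M$ is balanced},\\ \min\{\Lambda(x),\Lambda'(x)\},&\text{if $M$ is unbalanced}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:minimal}
Let $M^n$ be a compact connected isoparametric submanifold of $\R^N$, of any codimension.
\begin{enumerate}
\item[(a)] If $M$ is a minimal submanifold of the unit sphere, then $\lambda_1(M)=n$, and every first eigenfunction is the restriction of a linear function.
\item[(b)] If $M$ is irreducible and balanced, then $\lambda_1(M_x)=\dim M_x$ for every focal submanifold $M_x$ that is minimal in the unit sphere.
\end{enumerate}
\end{theorem}

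For $r=2$, the equality in Theorem \ref{thm:minimal}(a) is the theorem of Tang and Yan, which we do not use. The inequality $\lambda_1\le\Lambda$ comes from standard test functions. Most of the work lies in the lower bound.

In Section \ref{sec:structure} we write the Laplacian as a sum of Laplacians of curvature spheres. This shows that it dominates the generator of the random walk.

In Section \ref{sec:walk} we compute $\gamma(x)$ by reducing an inequality in the group algebra of $W$ to dihedral subgroups.

In Section \ref{sec:lower} we prove that $\lambda_1(M_x)\ge\gamma(x)$. The random walk says nothing about $W$-invariant functions, and the Laplacian does not preserve that subspace. An averaging argument reduces the problem to an estimate for a single operator that is independent of $x$ and commutes with $W$.

In Section \ref{sec:proofs} we construct eigenfunctions and prove the two theorems.

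In Section \ref{sec:further} we write out the answer for hypersurfaces and their focal submanifolds, including the cases left open in \cite{TY,TXY}, and we return to the finite free heat flow.

\section{Curvature spheres and the Laplacian}\label{sec:structure}

From now on $M$ is irreducible unless we say otherwise. This section collects the known results that we use.

\subsection{Structure theory}

The following facts can be found in \cite{Terng}, \cite[Chapter 6]{PT} and \cite{BCO}.

The tangent bundle is an orthogonal sum $\bigoplus_{\alpha\in R_+}E_\alpha$ with $\dim E_\alpha=m_\alpha$. The leaves of $E_\alpha$ are totally geodesic round spheres, which we call \emph{$\alpha$-spheres}. Along an $\alpha$-sphere, every $\xi\in\alpha^\perp$ is constant, and $p\mapsto\alpha(p)$ is a homothety onto the unit sphere of a linear subspace. Let $g_0$ be the metric on $M$ for which the $E_\alpha$ are orthogonal and these homotheties are isometries.

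The map $(x,p)\mapsto x(p)$ is a diffeomorphism from $C\times M$ onto the complement in $\R^N$ of finitely many submanifolds of codimension at least two. It pulls the Euclidean metric back to
\begin{equation}\label{eq:metric}
|dx|^2+\sum_{\alpha\in R_+}\ip{\alpha}{x}^2\,g_0|_{E_\alpha}.
\end{equation}
For $x\in\partial C$, the map $p\mapsto x(p)$ is a submersion onto $M_x$ with connected, mutually congruent fibers, and it pulls the metric back to the sum in \eqref{eq:metric}. Hence the normalized volume $dp$ of $g_0$ pushes forward to the normalized volume of every $M_x$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(M,dp)$.

The group $W$ acts on $M$ on the right, by isometries of $g_0$, with $\xi(p\cdot w)=(w\xi)(p)$. The reflection $s_\alpha$ is the antipodal map of each $\alpha$-sphere. We put $(wf)(p)=f(p\cdot w)$. By Schur's lemma, the average of $\ip{\alpha}{x}^2$ over any orbit of roots is $|x|^2/r$, and so
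\begin{equation}\label{eq:schur}
\sum_{\alpha\in R_+}m_\alpha\ip{\alpha}{x}^2=\frac nr|x|^2.
\end{equation}

\subsection{Decomposition of the Laplacian}

Let $L_\alpha=L_{-\alpha}\ge0$ be the Laplacian along the $\alpha$-spheres for the metric $g_0$. Since the other distributions are totally geodesic, $L_\alpha$ is symmetric, and $(f,L_\alpha f)$ is the squared norm of the $E_\alpha$-component of the $g_0$-gradient of $f$. Also $wL_\alpha w^{-1}=L_{w\alpha}$. By \eqref{eq:metric}, a function on $M_x$ with pullback $f$ has normalized Dirichlet energy
\begin{equation}\label{eq:energy}
\sum_{\alpha\in R_+,\ \ip{\alpha}{x}\ne0}\frac{(f,L_\alpha f)}{\ip{\alpha}{x}^2}.
\end{equation}
For $x\in C$, the operator $-\Delta_{M_x}$ is thus $L_x=\sum_{\alpha\in R_+}\ip{\alpha}{x}^{-2}L_\alpha$.

We say that $f$ has \emph{$\alpha$-degree $\ell$} if its restriction to every $\alpha$-sphere is a spherical harmonic of degree $\ell$. On such functions $L_\alpha=\ell(\ell+m_\alpha-1)$ and $s_\alpha=(-1)^\ell$. Put
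\[
q_\alpha=\tfrac12(1-s_\alpha),\qquad B_\alpha=L_\alpha-m_\alpha q_\alpha .
\]
Then $B_\alpha\ge0$, and $B_\alpha$ vanishes exactly in degrees $0$ and $1$. For $x\in C$ we obtain
\begin{equation}\label{eq:split}
L_x=\G_x+\sum_{\alpha\in R_+}\frac{B_\alpha}{\ip{\alpha}{x}^2},\qquad \G_x=\sum_{\alpha\in R_+}b_\alpha q_\alpha,\qquad b_\alpha=\frac{m_\alpha}{\ip{\alpha}{x}^2}.
\end{equation}
The element $-\G_x$ of the group algebra generates our random walk. So $\gamma(x)$ is the smallest eigenvalue of $\G_x$ in the nontrivial irreducible representations of $W$.

\subsection{Classification results}\label{sec:class}

If $r=1$, then $M$ is a round sphere. If $r\ge3$, then $M$ is a principal orbit of the isotropy representation of an irreducible symmetric space, by Thorbergsson's theorem \cite{Thor}. If $r=2$, then $M$ is a hypersurface of a sphere with $g=|R_+|\in\{3,4,6\}$ principal curvatures, and all multiplicities are equal unless $g=4$ \cite{Mun}. In this case we need the following results.
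\begin{itemize}
\item If $g=3$, then $M$ is a principal orbit of an isotropy representation with root system $A_2$ \cite{Car}.
\item If $g=6$ and the multiplicity is $1$, then $M$ is a principal orbit of the isotropy representation of $\mathrm G_2/\mathrm{SO}(4)$ \cite{DN}.
\item If $g=4$ and $m_1\ge2m_2-1$, then $M$ comes from a Clifford system of $m_2+1$ matrices by the construction of \cite{FKM}, recalled in Section \ref{sec:clifford}. This is the theorem of Cecil, Chi and Jensen \cite{CCJ}.
\end{itemize}

\section{The random walk on the Weyl group}\label{sec:walk}

In this section we fix $x\in C$ and compute $\gamma(x)$. On the reflection representation $V$, the element $\G_x$ acts as $-D^2H(x)$. Taking $\xi=x/|x|$ in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:upper}
\gamma(x)\le\Lambda(x)\le n/|x|^2.
\end{equation}

\subsection{The reflection representation}

\begin{lemma}\label{lem:perron}
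There is a vector $\xi\in C$ with $\G_x\xi=\Lambda(x)\xi$.
\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_r$ be the simple roots and $\omega_1,\dots,\omega_r$ the dual basis. In the latter basis, $\G_x$ has entries $\sum_{\alpha\in R_+}b_\alpha\ip{\alpha}{\beta_i}\ip{\alpha}{\omega_j}$. For $i\ne j$, the root $\beta_i$ contributes nothing. Pairing each other positive root $\alpha$ with $s_{\beta_i}\alpha$, we can write the entry as
\[
\sum_{\alpha\in R_+,\ \ip{\alpha}{\beta_i}<0}(b_\alpha-b_{s_{\beta_i}\alpha})\ip{\alpha}{\beta_i}\ip{\alpha}{\omega_j}.
\]
In this sum $\ip{s_{\beta_i}\alpha}{x}>\ip{\alpha}{x}$, so $b_\alpha>b_{s_{\beta_i}\alpha}$. The entry is therefore nonpositive, and it is negative when $\ip{\beta_i}{\beta_j}\neq0$. The Perron--Frobenius theorem gives the claim.
\end{proof}

\subsection{Reduction to rank two}

The next proof resembles Caputo's reduction of a spectral gap to a three-particle problem \cite{Cap}, and Kassabov's argument for walks generated by simple reflections \cite{Kas}.

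\begin{proposition}\label{prop:aldous}
Let $O$ be an orbit of roots, of multiplicity $m$, and suppose that no multiplicity exceeds $2m$. Then $\G_x\ge\Lambda(x)$ in every irreducible representation of $W$ in which the reflections in $O$ act nontrivially.
\end{proposition}

\begin{proof}
Suppose first that $W$ is not of type $G_2$. The element $Z=\sum_{\mu\in O\cap R_+}q_\mu$ is central, and it is a positive scalar in the representations under consideration. It suffices to prove that $Z\G_x-\Lambda(x)Z\ge0$. With $\xi$ as in Lemma \ref{lem:perron}, we have $\Lambda(x)\ip{\mu}{\xi}=\sum_\nu b_\nu\ip{\mu}{\nu}\ip{\nu}{\xi}$, so
\[
Z\G_x-\Lambda(x)Z=\sum_{\mu\in O\cap R_+}\ \sum_{\nu\in R_+}b_\nu\left(q_\mu q_\nu-\ip{\mu}{\nu}\frac{\ip{\nu}{\xi}}{\ip{\mu}{\xi}}\,q_\mu\right).
\]
The terms with $\mu=\nu$ vanish. The right side is therefore $\sum_FT_F$, where $F$ runs over the planes spanned by roots that meet $O$, and $T_F$ is the same double sum restricted to $\mu,\nu\in F$. The element $T_F$ lies in the group algebra of the dihedral group $W_F$ generated by the roots in $F$. It is symmetric, because $\sum_{\mu\in O\cap R_+\cap F}q_\mu$ is central there.

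We show that $T_F\ge0$ in each irreducible representation of $W_F$. In the reflection representation $F$, it annihilates the projection of $\xi$, which is nonzero. So in that representation we only have to check that its trace is nonnegative.

\emph{Type $A_1\times A_1$.} Here $T_F$ is a positive multiple of a product of two commuting projections.

\emph{Type $A_2$.} Let the positive roots be $\alpha,\beta,\alpha+\beta$, and put $s=\ip{\alpha}{\xi}$, $t=\ip{\beta}{\xi}$. The trace on $F$ is
\[
\frac12\left(\frac st+\frac t{s+t}\right)(b_\alpha-b_{\alpha+\beta})+\frac12\left(\frac ts+\frac s{s+t}\right)(b_\beta-b_{\alpha+\beta})\ge0 .
\]
In the sign representation, $T_F$ exceeds this number by $\frac32(b_\alpha+b_\beta+b_{\alpha+\beta})$. In the trivial representation it is zero.

\emph{Type $B_2$.} Choose coordinates on $F$ in which the positive roots in $O$ are $e_1,e_2$ and $x_1>x_2>0$. Denote their weights by $b_1,b_2$. The other positive roots $(e_1\pm e_2)/\sqrt2$ have weights $b_\pm=2m'/(x_1\pm x_2)^2$, where $m'\le 2m$. The sum of the coefficients $b_\nu\ip{\mu}{\nu}\ip{\nu}{\xi}/\ip{\mu}{\xi}$ in $T_F$ is
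\[
\theta=b_1+b_2+b_-+b_+-\frac{b_--b_+}{2}\left(\frac{\xi_1}{\xi_2}+\frac{\xi_2}{\xi_1}\right)\le b_1+b_2+2b_+ .
\]
The trace on $F$ is $b_1+b_2+b_-+b_+-\theta\ge0$. In a one-dimensional representation with $q_{e_i}=0$, we have $T_F=0$. If instead $q_{e_i}=1$, then
\[
T_F\ge2(b_1+b_2)-\theta\ge\frac m{x_1^2}+\frac m{x_2^2}-\frac{4m'}{(x_1+x_2)^2}\ge\frac{8m-4m'}{(x_1+x_2)^2}\ge0 .
\]

Finally, let $W$ have type $G_2$, and normalize $|x|=1$. All multiplicities equal $m$, so $\Lambda(x)\le6m$ by \eqref{eq:upper}. In a nontrivial one-dimensional representation, $\G_x$ is at least the sum of $b_\alpha$ over the three positive roots of one orbit. By the Cauchy--Schwarz inequality this is at least $9m/(3/2)=6m$. In the two-dimensional irreducible representation other than $V$, orthogonal roots $\alpha,\alpha'$ have $q_\alpha=q_{\alpha'}$. Since $b_\alpha+b_{\alpha'}\ge4m$, we get $\G_x\ge4m\cdot\frac32=6m$.
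\end{proof}

When there are two orbits $R_1,R_2$, the image of $\G_x$ in the group algebra of $W'=W/W_1$ is
\begin{equation}\label{eq:quotient}
\sum_{\beta\in R'_+}m_2c_\beta q_\beta,\qquad c_\beta=\sum_{\alpha\in R_2\cap R_+,\ \bar\alpha=\beta}\frac1{\ip{\alpha}{x}^2}.
\end{equation}
Let $\gamma'(x)\ge\gamma(x)$ be its spectral gap. Since $W'$ is a symmetric group, this gap is attained in the reflection representation of $W'$ \cite{CLR}. That is, $\gamma'(x)=\Lambda'(x)$.

\begin{corollary}\label{cor:gap}
We have $\gamma(x)=\Lambda(x)$ if $M$ is balanced, and $\gamma(x)=\min\{\Lambda(x),\Lambda'(x)\}$ if $M$ is unbalanced.
\end{corollary}

\begin{proof}
In the balanced case Proposition \ref{prop:aldous} applies to every orbit. In the unbalanced case it applies to $R_1$, and the remaining representations factor through $W'$.
\end{proof}

\subsection{The minimal case}

The following is a form of the known integrality of the spectrum of the Polychronakos--Frahm spin chain \cite{Pol,Fra,CS}. We include the short proof.

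\begin{lemma}\label{lem:PF}
Suppose that $M_x$ is minimal in the unit sphere. Then all eigenvalues of $\G_x$ lie in $\{0,n,2n,\dots\}$. On functions on $W$, the eigenfunctions with eigenvalue $n$ are the functions $w\mapsto\ip{wx}{\eta}$, $\eta\in V$. In particular $\gamma(x)=n$, and $\gamma'(x)\ge2n$ when there are two orbits.
\end{lemma}

\begin{proof}
Since $L_\alpha x(\cdot)=m_\alpha\ip{\alpha}{x}\alpha(\cdot)$, minimality means that $\sum_{\alpha\in R_+}m_\alpha\alpha/\ip{\alpha}{z}=nz$ for $z=x$, and hence for all $z\in Wx$. Identify $W$ with $Wx$. Then
\[
(\G_xh)(z)=\sum_{\alpha\in R_+}m_\alpha\frac{h(z)-h(s_\alpha z)}{2\ip{\alpha}{z}^2}.
\]
Let $h$ be a homogeneous polynomial of degree $j$. By Taylor's formula, each fraction differs from $\partial_\alpha h(z)/\ip{\alpha}{z}$ by a polynomial of degree $j-2$. So on $Wx$, the function $\G_xh-njh$ is a polynomial of degree $j-2$, and it vanishes if $j\le1$. Every function on $Wx$ is the restriction of a polynomial, which proves the first two claims. The last follows because $V$ does not factor through $W'$.
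\end{proof}

\section{The lower bound}\label{sec:lower}

In this section we prove that $\lambda_1(M_x)\ge\gamma(x)$ for $x\in C$. For a root subsystem $\Psi\subset R$, let $W_\Psi$ be its Weyl group, and put $L_\Psi=\sum_{\alpha\in\Psi_+}L_\alpha$.

\subsection{Averaging over the Weyl group}

The weights $\ip{\alpha}{x}^{-2}$ can have very different sizes. The point of the next lemma is that only their harmonic mean matters, and this mean is $r/|x|^2$ on every orbit.

\begin{lemma}\label{lem:average}
Let $c_\alpha=c_{-\alpha}>0$ for $\alpha\in\Psi$, and suppose that the average of $1/c_\alpha$ over each $W_\Psi$-orbit is at most $1/\kappa$. Let $\gamma_c$ be the spectral gap of $\sum_{\alpha\in\Psi_+}m_\alpha c_\alpha q_\alpha$ on $W_\Psi$. If $f$ is smooth and $f_0$ is its average over $W_\Psi$, then
\[
\sum_{\alpha\in\Psi_+}c_\alpha(f,L_\alpha f)\ge\gamma_c\|f-f_0\|^2+\kappa\,(f_0,L_\Psi f_0).
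\]
\end{lemma}

\begin{proof}
Write $L_\alpha=m_\alpha q_\alpha+B_\alpha$. The first terms contribute at least $\gamma_c\|f-f_0\|^2$. The seminorms $|f|_\alpha=(f,B_\alpha f)^{1/2}$ satisfy $|wf|_\beta=|f|_{w^{-1}\beta}$. If $\beta$ lies in the orbit $O$, then $q_\beta f_0=0$, and the triangle and Cauchy--Schwarz inequalities give
\[
(f_0,L_\beta f_0)=|f_0|_\beta^2\le\Big(\frac1{|O|}\sum_{\alpha\in O}|f|_\alpha\Big)^2\le\frac1{\kappa|O|}\sum_{\alpha\in O}c_\alpha|f|_\alpha^2 .
\]
Now sum over $\beta\in\Psi_+$.
\end{proof}

In view of \eqref{eq:upper}, it would be enough to know that $L_R\ge n/r$ on invariant functions of mean zero. This can fail, but only on a subspace that can be treated separately.

\begin{proposition}\label{prop:key}
One can choose $R_1$, equal either to $R$ or to an orbit of roots, so that the following holds. Let $\N\subset L^2(M)$ be the space of functions that are constant on the $\alpha$-spheres for all $\alpha\in R_1$. Then $\N$ and $\N^\perp$ are invariant under $W$ and all the $L_\alpha$, and:
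\begin{enumerate}
\item[(a)] $(f,L_Rf)>\frac nr\|f\|^2$ for every nonzero smooth $W$-invariant $f\in\N^\perp$;
\item[(b)] if $R_1\ne R$, then $L_x\ge\gamma'(x)$ on the functions of mean zero in $\N$, for all $x\in C$.
\end{enumerate}
\end{proposition}

If $R_1=R$, then $\N$ consists of the constants. We prove the proposition in the next three subsections, after recording its consequence.

\begin{corollary}\label{cor:lower}
For all $x\in C$, we have $\lambda_1(M_x)\ge\gamma(x)$.
\end{corollary}

\begin{proof}
A first eigenfunction $f$ can be chosen in $\N$ or in $\N^\perp$. In the first case, use (b). In the second, Lemma \ref{lem:average} gives
\begin{equation}\label{eq:main-ineq}
(f,L_xf)\ge\gamma(x)\|f-f_0\|^2+\frac r{|x|^2}(f_0,L_Rf_0).
\end{equation}
By (a) and \eqref{eq:upper}, the last term is at least $\gamma(x)\|f_0\|^2$.
\end{proof}

\subsection{Orbits of isotropy representations}\label{sec:homog}

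Here we prove Proposition \ref{prop:key} when $r\ne2$ or $g=3$. By Section \ref{sec:class}, there is a noncompact simple real Lie algebra with Cartan decomposition $\mathfrak g=\kk\oplus\mathfrak p$ such that $\R^N=\mathfrak p$ and $M=K/K_0$. Here $K$ is compact and connected, $V$ is a maximal abelian subspace of $\mathfrak p$ with centralizer $K_0$, and $\xi(kK_0)=\Ad(k)\xi$. We refer to \cite{Hel} for the structure theory.

Let $\sigma$ be the Cartan involution, $\Sigma\subset V$ the restricted root system, and $\kk_\lambda=(1+\sigma)\mathfrak g_\lambda$. Then $R=\{\lambda/|\lambda|:\lambda\in\Sigma\}$ and $[\kk_\lambda,\kk_\mu]\subset\kk_{\lambda+\mu}+\kk_{\lambda-\mu}$. We call $\alpha\in R$ \emph{short} if it is proportional to a shortest root of $\Sigma$, and \emph{long} otherwise. We take $R_1$ to be the set of short roots, so that $R_1=R$ in the simply laced case.

Regard functions on $M$ as functions on $K$, where $\kk$ acts by left-invariant vector fields. For a subspace $\qq\subset\kk$ with orthonormal basis $(Y_j)$, put $\Omega(\qq)=-\sum_jY_j^2$. The metric $g_0$ on $\kk_\lambda$ is $|\lambda|^2$ times the invariant inner product, so
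\[
L_\alpha=\sum_{\lambda\in\Sigma\cap\R_{>0}\alpha}|\lambda|^{-2}\,\Omega(\kk_\lambda).
\]
All our operators preserve the finite-dimensional isotypic components of the left action of $K$, so we may argue within these.

Let $\alpha\in R_+$, and let $F\ni\alpha$ be a plane spanned by roots. If $R\cap F$ has type $B_2$, assume that $\alpha$ is short. Let $A_F$ be the sum of the $L_\beta$ over the positive roots $\beta\ne\alpha$ in $F$, where in type $B_2$ the long roots are counted twice. Let $\varepsilon_F=\sum m_\beta\ip{\alpha}{\beta}^2$, summed once over the same roots.

\begin{lemma}\label{lem:plane}
The operator $A_F$ commutes with $L_\alpha$. Let $\ell\ge2$, and assume that $\ell$ is even or that $\Sigma\cap\R_{>0}\alpha$ is a single root. Then $A_F\ge2\varepsilon_F$ on functions of $\alpha$-degree $\ell$.
\end{lemma}

\begin{proof}
Rescale the inner product so that $\alpha\in\Sigma$ and $\alpha/2\notin\Sigma$. In type $A_1\times A_1$, the root spaces involved commute and $\varepsilon_F=0$, so there is nothing to prove. In the other types, choose $\mu\in\Sigma\cap F$ of length one and define $\qq',\qq'',\tau$ as follows:
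\[
\begin{array}{lllll}
A_2:&\ip{\mu}{\alpha}=-\frac12,&\qq'=\kk_\mu,&\qq''=\kk_{\mu+\alpha},&\tau=\frac12;\\[3pt]
B_2:&\ip{\mu}{\alpha}=0,&\qq'=\kk_\mu,&\qq''=\kk_{\mu+\alpha}\oplus\kk_{\mu-\alpha},&\tau=1.
\end{array}
\]
Put $\qq=\qq'\oplus\qq''$ and $m'=\dim\kk_{\mu+\alpha}$. Then
\[
\varepsilon_F=m'\tau,\qquad A_F=\Omega(\qq)+\tfrac14\Omega(\kk_{2\mu}).
\]
Both $\qq$ and $\kk_{2\mu}$ are invariant under $\ad\kk_\alpha$ and $\ad\kk_{2\alpha}$. Hence $A_F$ commutes with these vector fields, and so with $L_\alpha$.

Let $X=E+\sigma E$ be a unit vector in $\kk_\alpha$, with $E\in\mathfrak g_\alpha$. In the complexification of the subalgebra $\mathfrak{sl}_2$ generated by $E$ and $\sigma E$, the element $X$ is conjugate to $i\alpha$. The map $1+\sigma$ identifies the $\mathfrak{sl}_2$-module $\bigoplus_j\mathfrak g_{\mu+j\alpha}$ with $\qq$ and commutes with $\ad X$. So the nonzero eigenvalues of $\ad X$ on $\qq$ are $\pm i\tau$, each with multiplicity $m'$. Since $\ad X$ maps $\qq'$ to $\qq''$ and $\qq''$ to $\qq'$, there are orthonormal vectors $Y_j\in\qq'$, $Y_j'\in\qq''$, $1\le j\le m'$, with
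\[
[X,Y_j]=\tau Y_j',\qquad [X,Y_j']=-\tau Y_j .
\]
The brackets $[Y_j,Y_j']$ lie in $\kk_\alpha$. For $X'\in\kk_\alpha$, polarizing the identity $\tr_\qq(\ad X)^2=-2m'\tau^2|X|^2$ gives
\[
\sum_j\ip{X'}{[Y_j,Y_j']}=-\frac1{2\tau}\tr_\qq(\ad X'\ad X)=m'\tau\ip{X'}{X}.
\]
Thus $\sum_j[Y_j,Y_j']=\varepsilon_FX$. Expanding $(Y_j\pm iY_j')^*(Y_j\pm iY_j')\ge0$ and summing, we obtain
\begin{equation}\label{eq:commutator}
A_F\ge\pm i\varepsilon_FX\qquad\text{on }L^2(K;\C).
\end{equation}

Now let $h$ be an eigenfunction of $A_F$ of $\alpha$-degree $\ell$. The curves $t\mapsto k\exp(tX)K_0$ are unit-speed great circles of $\alpha$-spheres. So $h$ is a sum of eigenfunctions of $iX$ whose eigenvalues are integers of the same parity as $\ell$. Each summand has the same $A_F$-eigenvalue as $h$. If, for some $X$, one of these integers has absolute value at least $2$, then \eqref{eq:commutator} finishes the proof.

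Suppose that this never happens. If $\ell$ is even, then $h$ is annihilated by $\kk_\alpha$, hence also by $\kk_{2\alpha}\subset[\kk_\alpha,\kk_\alpha]+\operatorname{Lie}K_0$, and so $L_\alpha h=0$. If $2\alpha\notin\Sigma$, then $(h,L_\alpha h)\le m_\alpha\|h\|^2$. Both conclusions contradict $\ell\ge2$.
\end{proof}

\begin{lemma}\label{lem:casimir}
Consider either of the following situations:
\begin{enumerate}
\item[(i)] $\Psi=R$, the root $\alpha$ is short, and $\mathcal C=\sum_{\beta\ \mathrm{short}}L_\beta+2\sum_{\beta\ \mathrm{long}}L_\beta$, summed over positive roots;
\item[(ii)] $\Psi=R'$, $\alpha\in R'$, and $\mathcal C=L_{R'}$.
\end{enumerate}
Let $r_\Psi$ be the rank of $\Psi$ and $n_\Psi=\sum_{\beta\in\Psi_+}m_\beta$. If $f$ is a $W_\Psi$-invariant eigenfunction of $\mathcal C$ with $L_\alpha f\ne0$, then its eigenvalue is at least $2(n_\Psi/r_\Psi+1)$.
\end{lemma}

\begin{proof}
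We have $\mathcal C=L_\alpha+\sum_FA_F$, summed over the planes through $\alpha$ spanned by roots of $\Psi$. So $\mathcal C$ commutes with $L_\alpha$. Since $s_\alpha f=f$, the function $f$ has a nonzero component of even $\alpha$-degree $\ell\ge2$, with the same eigenvalue. On this component, Lemma \ref{lem:plane} and \eqref{eq:schur} for $\Psi$ give
\[
\mathcal C\ge2(m_\alpha+1)+2\sum_F\varepsilon_F=2+2\sum_{\beta\in\Psi_+}m_\beta\ip{\alpha}{\beta}^2=2+2\,\frac{n_\Psi}{r_\Psi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key} when $r\neq2$ or $g=3$]
Let $\mathfrak s$ be the sum of the $\kk_\lambda$ over the shortest roots $\lambda$. Then $\N$ is the kernel of $\Omega(\mathfrak s)$. If $\lambda$ is proportional to a long root, then $[\kk_\lambda,\mathfrak s]\subset\mathfrak s$, so $\Omega(\kk_\lambda)$ commutes with $\Omega(\mathfrak s)$. This proves the invariance of $\N$ and $\N^\perp$. Since $L_R\ge\mathcal C/2$, part (a) follows from Lemma \ref{lem:casimir}(i), with the bound $n/r+1$.

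For (b), let $\N_0$ be the space of functions of mean zero in $\N$. The group $W_1$ acts trivially on $\N$, and each long root $\alpha$ is $W_1$-conjugate to $\pm\bar\alpha$. So $L_\alpha=L_{\bar\alpha}$ on $\N$, and with the weights \eqref{eq:quotient},
\[
L_x=\sum_{\beta\in R'_+}c_\beta L_\beta\qquad\text{on }\N .
\]
In particular $L_{R'}$ is injective on $\N_0$. Write $n'=n_{R'}$, $r'=r_{R'}$ and $m=m_2$. By Lemma \ref{lem:casimir}(ii),
\begin{equation}\label{eq:typeA}
L_{R'}\ge2(n'/r'+1)\qquad\text{on the $W'$-invariant functions in }\N_0 .
\end{equation}
There are three cases.

\emph{Type $C_r$.} Here $R'=\{\pm\beta\}$, and $L_x=c_\beta L_\beta\ge c_\beta m=\gamma'(x)$ on $\N_0$.

\emph{Types $B_r$ and $BC_r$.} For $\beta=(e_i-e_j)/\sqrt2$ we have $c_\beta=2(x_i-x_j)^{-2}+2(x_i+x_j)^{-2}$, so $1\le c_\beta\ip{\beta}{x}^2\le2$. Let $x'$ be the projection of $x$ onto the span of $R'$. Using $x'$ as a test vector gives $\gamma'(x)\le2n'/|x'|^2$. Lemma \ref{lem:average} applies to $\Psi=R'$ with $\kappa=r'/|x'|^2$, and together with \eqref{eq:typeA} it gives $L_x\ge\gamma'(x)$ on $\N_0$.

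\emph{Type $F_4$.} Here $R'$ has type $A_2$. Number its positive roots $\beta_1,\beta_2,\beta_3$ so that their weights satisfy $c_1\ge c_2\ge c_3$, and write $L_i=L_{\beta_i}$. A test vector orthogonal to $\beta_1$ gives $\gamma'(x)\le\frac34m(c_2+c_3)$. By Lemma \ref{lem:plane}, $L_{R'}$ commutes with each $L_i$, so we may work in one of its eigenspaces in $\N_0$. If this eigenspace has no nonzero $W'$-invariant vector, Lemma \ref{lem:average} gives the claim. Otherwise $L_{R'}\ge3m+2$ on it, by \eqref{eq:typeA}, and we use
\[
L_x\ge c_2(L_1+L_2)+c_3L_3 .
\]
The right side commutes with $L_3$. In $\beta_3$-degree at most one, we have $L_3\le m$ and hence $L_1+L_2\ge2m$. In higher degree, $L_3\ge m$, and $L_1+L_2\ge m$ by Lemma \ref{lem:plane}. In both cases the right side is at least $m(c_2+c_3)\ge\gamma'(x)$.
\end{proof}

\subsection{Hypersurfaces with comparable multiplicities}

Next we take $r=2$ and assume that $g=6$, or that $g=4$ and $m_2\le m_1<3m_2$. We choose $R_1=R$, so that only part (a) has to be proved. The main step extends a function from $M$ to the ambient space, as in \cite{Muto,TY}. Extensions orthogonal to all cubic polynomials are also used in \cite{Hopf}.

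\begin{lemma}\label{lem:gauss}
Let $r=2$ and $g\in\{4,6\}$, and let $m$ be the smallest multiplicity. On $W$-invariant functions of mean zero,
\[
L_R\ge\min\{n+2,\ 16/g+4(m-1)\}.
\]
\end{lemma}

\begin{proof}
Let $\Pi(p)$ and $\Pi_\alpha(p)$ be the orthogonal projections of $\R^N$ onto the normal space and onto $E_\alpha$ at $p$. Along an $\alpha$-sphere, $\Pi(p)-\alpha(p)\alpha(p)^T$ is constant, so $L_\alpha\Pi=2m_\alpha\alpha\alpha^T-2\Pi_\alpha$. By \eqref{eq:schur}, this gives $L_R\Pi=(n+2)\Pi-2I$. Let $\mathcal Q$ be the space of functions $\tr(S\Pi)$, where $S$ is a symmetric matrix. These functions are $W$-invariant and include the constants, and $L_R=n+2$ on those of mean zero.

It remains to consider a smooth $W$-invariant $f\perp\mathcal Q$ with $\|f\|=1$. Put $a_\alpha=(f,L_\alpha f)$, and choose $W$-invariant numbers $t_\alpha>0$ with $t_\alpha(t_\alpha+m_\alpha-1)\ge a_\alpha$. Define $\tilde f$ almost everywhere on $\R^N$ by
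\[
\tilde f(\xi(p))=\varphi(\xi)f(p),\qquad\varphi(\xi)=\prod_{\alpha\in R_+}\ip{\alpha}{\xi}^{t_\alpha},\qquad\xi\in C .
\]
In these coordinates the standard Gaussian measure is $\mu(d\xi)\,dp$, where $\mu$ has density proportional to $e^{-|\xi|^2/2}\prod\ip{\alpha}{\xi}^{m_\alpha}$.

Let $h$ be a polynomial on $\R^N$ of degree at most three, with quadratic part $\ip{Sz}{z}$. Since $-1\in W$, the average of $h(\xi(p\cdot w))$ over $w\in W$ is $h(0)+\frac12|\xi|^2\tr(S\Pi(p))$. Hence $\tilde f$ is orthogonal to $h$ for the Gaussian measure.

Dunkl's identity \cite[Proposition 1.7]{Dunkl} says that $\sum_{\alpha\ne\beta}k_\alpha k_\beta\ip{\alpha}{\beta}/(\ip{\alpha}{\xi}\ip{\beta}{\xi})=0$ for invariant coefficients $k_\alpha$, the sum being over positive roots. Together with its polarization, it gives
\[
\Delta\varphi+\sum_{\alpha\in R_+}m_\alpha\frac{\partial_\alpha\varphi}{\ip{\alpha}{\xi}}=\varphi\sum_{\alpha\in R_+}\frac{t_\alpha(t_\alpha+m_\alpha-1)}{\ip{\alpha}{\xi}^2}.
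\]
We integrate by parts. Since $2t_\alpha+m_\alpha>1$, all integrals converge and there are no boundary terms. We obtain
\[
\E|\nabla\tilde f|^2=\int_C\Big(|\nabla\varphi|^2+\varphi^2\sum_{\alpha\in R_+}\frac{a_\alpha}{\ip{\alpha}{\xi}^2}\Big)d\mu\le\Big(\sum_{\alpha\in R_+}t_\alpha\Big)\E\tilde f^2 .
\]
The function $\tilde f$ is smooth outside a closed set of codimension at least two, so it belongs to the Gaussian Sobolev space. Its Hermite expansion starts in degree at least four, and therefore $\sum t_\alpha\ge4$. Now let each $t_\alpha$ decrease to the nonnegative solution of $t(t+m_\alpha-1)=a_\alpha$. Then
\[
(f,L_Rf)=\sum_{\alpha\in R_+}t_\alpha(t_\alpha+m_\alpha-1)\ge16/g+4(m-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key} in these cases]
For $g=4$, we have $4m_2>m_1+m_2=n/r$. For $g=6$ and $m\ge2$, we have $4m-\frac43>3m=n/r$. In both cases Lemma \ref{lem:gauss} gives (a).

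For $g=6$ and $m=1$, the submanifold is homogeneous and $n/r=3$. We use the notation of Section \ref{sec:homog}. Write $L_R=L_{\mathrm s}+L_{\mathrm l}$, separating short and long roots. Up to constant factors, $L_{\mathrm s}+3L_{\mathrm l}$ is the Casimir operator of $\kk$, and $L_{\mathrm l}$ is that of the subalgebra spanned by the long root spaces. So the first commutes with every $L_\alpha$, and the second commutes with $L_\alpha$ for long $\alpha$.

Let $f$ be a nonconstant $W$-invariant joint eigenfunction of $L_{\mathrm s}$ and $L_{\mathrm l}$. If $L_{\mathrm l}f\ne0$, then $f$ has a nonzero component of even $\alpha$-degree at least two for some long $\alpha$. On that component $L_{\mathrm l}\ge L_\alpha\ge4$, so the eigenvalue of $L_R$ on $f$ is at least $4$. If $L_{\mathrm l}f=0$, then $L_Rf=(L_{\mathrm s}+3L_{\mathrm l})f$, and the same argument with a short root gives the same bound.
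\end{proof}

\subsection{Hypersurfaces of Clifford type}\label{sec:clifford}

Suppose that $g=4$ and $m_1>2m_2$. By \cite{CCJ}, there are anticommuting symmetric involutions $P_0,\dots,P_{m_2}$ of $\R^{2l}$, where $l=m_1+m_2+1$, such that $M$ is a regular level set of $\sum_i\ip{P_iz}{z}^2$ on a sphere. Let $\mathbb S$ be the set of involutions $\sum a_iP_i$ with $\sum a_i^2=1$, with its round metric.

For $z\in M$, let $P\in\mathbb S$ be the normalization of $\sum_i\ip{P_iz}{z}P_i$. Write $z=x_1u+x_2v$, where $x_1>x_2>0$ and $u,v$ are unit vectors with $Pu=u$ and $Pv=-v$. The numbers $x_1,x_2$ are constant on $M$. This identifies $M$ with the set of such triples $(P,u,v)$ that satisfy
\[
\ip{Q_iu}{v}=0,\qquad i=1,\dots,m_2,
\]
where $Q_1,\dots,Q_{m_2}\in\mathbb S$ is an orthonormal basis of $P^\perp$. The fields $e_1=u$ and $e_2=v$ form an orthonormal basis of $V$.

The roots of multiplicity $m_1$ are $R_1=\{\pm e_1,\pm e_2\}$. On their spheres, $P$ and one of $u,v$ are fixed, and the other ranges over the unit sphere of a subspace of dimension $m_1+1$. On the spheres of $(e_1\mp e_2)/\sqrt2$, the vector $u\pm v$ is fixed and $u\mp v=P(u\pm v)$. So $P$ maps each of these spheres isometrically onto $\mathbb S$.

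\begin{proof}[Proof of Proposition \ref{prop:key} when $g=4$ and $m_1\ge3m_2$]
Fix $P$. Choose $u$ uniformly in the unit sphere of its eigenspace, and then $v$ uniformly subject to the constraints. The joint law is proportional to $\prod_i\delta(\ip{Q_iu}{v})\,du\,dv$, so it has the same description with $u$ and $v$ exchanged. Put $(Th)(u)=\E[h(v)\mid u]$. We claim that $T$ has norm at most $\rho=m_2/(m_1+1)$ on functions of mean zero.

When $u$ moves with velocity $\eta$, the equation $\dot v=-\sum_i\ip{Q_i\eta}{v}Q_iu$ transports the sphere of admissible $v$ isometrically. Therefore
\[
\partial_\eta Th=-\sum_i\ip{Q_i\eta}{y_i},\qquad y_i=\E\big[\ip{\nabla h(v)}{Q_iu}\,v\ \big|\ u\big].
\]
Conditionally on either of $u,v$, the covariance of the other is at most $I/(m_1+1)$. Using this twice, we get
\[
\E|\nabla Th|^2\le m_2\sum_i\E|y_i|^2\le\frac{m_2}{m_1+1}\sum_i\E\ip{Q_i\nabla h(v)}{u}^2\le\rho^2\,\E|\nabla h|^2 .
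\]
The same bound holds for $T^*$. By the Poincar\'e inequality on the sphere, the $L^2$ norm of $(T^*T)^jh$ is $O(\rho^{2j})$ for every smooth $h$ of mean zero. The claim follows from the spectral theorem.

The conditional law of $dp$ given $P$ is also uniform on the $e_1$- and $e_2$-spheres. Its density with respect to the law above is thus a function of $u$ alone and also of $v$ alone. Since $\rho<1$, the density is constant. For the same reason, $\N$ consists of the functions of $P$. On these, $L_\alpha$ acts as the Laplacian of $\mathbb S$ for $\alpha\in R_2$. This gives the invariance of $\N$, and it gives (b), because $R'$ has type $A_1$ and $\lambda_1(\mathbb S)=m_2$.

Let $\pi_1,\pi_2$ be the averaging operators over the $e_1$- and $e_2$-spheres. On $\N^\perp$ we have $\|\pi_1\pi_2\|\le\rho$, hence $\pi_1+\pi_2\le1+\rho$. A $W$-invariant $f\in\N^\perp$ has only even degrees, so
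\[
(f,L_Rf)\ge2(m_1+1)\big(f,(2-\pi_1-\pi_2)f\big)\ge2(m_1+1-m_2)\|f\|^2 .
\]
Since $m_1\ge3m_2$, the constant exceeds $m_1+m_2=n/r$.
\end{proof}

By Section \ref{sec:class}, all cases of Proposition \ref{prop:key} have now been covered.

\section{Eigenfunctions and proofs of the main theorems}\label{sec:proofs}

It remains to realize the eigenvalues of the random walk on $M$, and to pass to the focal submanifolds.

\subsection{Functions of degree at most one}

Let $\mathcal A$ be the space of smooth functions on $M$ that are affine on every curvature sphere. It is the common kernel of the $B_\alpha$, and it is $W$-invariant. By \eqref{eq:split}, $L_x=\G_x$ on $\mathcal A$.

\begin{lemma}\label{lem:realize}
The space $\mathcal A$ contains the reflection representation of $W$. If $M$ is unbalanced, it also contains the reflection representation of $W'$.
\end{lemma}

\begin{proof}
For the first claim, fix a nonzero $a\in\R^N$ and take the functions $\ip{a}{\xi(p)}$, $\xi\in V$.

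Now let $M$ be unbalanced. If $r=2$, a linear function of $P$ in Section \ref{sec:clifford} is constant on the spheres of $R_1$ and linear on those of $R_2$, as required. These are the functions behind Solomon's eigenvalue \cite{Sol}. If $r\ge3$, the table of multiplicities in \cite[Chapter X]{Hel} leaves three families. In each of them $R_1$ consists of the short roots.

\emph{Rectangular $r\times d'$ matrices over $\R$, $\C$ or $\mathbb H$, with $d'>r$ and $R_1=\{\pm e_i\}$.} Here $e_i(p)=u_iv_i^*$ in terms of singular vectors, where $u_1,\dots,u_r$ is an orthonormal basis. Fix $a\ne0$ and put $f_i=|a^*e_i(p)|^2=|a^*u_i|^2$. The sum of the $f_i$ is constant. On an $e_j$-sphere, $f_i$ is constant for $i\ne j$, and hence so is $f_j$. On a sphere of $(e_i\pm e_j)/\sqrt2$, the functions $f_i+f_j$ and $f_k$, $k\ne i,j$, are constant. The function $f_i-f_j$ is odd and of degree at most two there, hence linear. The differences $f_i-f_j$ span the required representation.

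\emph{The algebras $\mathfrak{so}^*(4r)$ and $\mathfrak e_{7(-25)}$, of type $C_r$, with $m_1\in\{4,8\}$ and $m_2=1$.} Here $\mathfrak p$ is the complexification of a Euclidean Jordan algebra, $V$ is spanned by a Jordan frame, and $K$ preserves the Jordan determinant up to a character. Thus $\det(\sum z_ie_i(p))=\chi(p)\prod z_i$ for $z\in\C^r$, with $|\chi|=1$. On an $e_i$-circle, $e_i(p)$ is multiplied by $e^{\sqrt{-1}\,t}$, and so is $\chi$. Each root in $R_1$ is orthogonal to some vector $\sum\pm e_i$, so $\chi$ is constant on its spheres. The function $\operatorname{Re}\chi$ spans the required representation.

\emph{The algebras $\mathfrak e_{7(-5)}$ and $\mathfrak e_{8(-24)}$, of type $F_4$, with $m_1\in\{4,8\}$ and $m_2=1$.} Here $\kk$ has an ideal $\mathfrak{sp}(1)$. The projection onto it kills the short root spaces, since they are irreducible $K_0$-modules of dimension greater than three. It does not kill the long root spaces, which are conjugate to one another, since otherwise the ideal would lie in $\operatorname{Lie}K_0$ and act trivially on $\mathfrak p$. Let $X_1,X_2,X_3$ be unit vectors spanning the root spaces of $R'_+=\{\beta_1,\beta_2,\beta_3\}$. They span a subalgebra $\mathfrak{so}(3)$, which therefore projects isomorphically onto $\mathfrak{sp}(1)$.

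Fix a nonzero $a\in\mathfrak{sp}(1)$ and put $f_i(kK_0)=\ip{a}{\Ad(k)X_i}^2$. This is well defined because $K_0$ preserves $X_i$ up to sign. The $f_i$ lie in $\N$, so it suffices to examine them on the circles of $R'$. Along a $\beta_3$-circle, $X_3$ is fixed, while $X_1,X_2$ rotate at speed $\tau=\frac12$. So $f_3$ and $f_1+f_2$ are constant and $f_1-f_2$ is linear. The other two circles are alike, and the differences $f_i-f_j$ span the required representation.
\end{proof}

\subsection{The general formula}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\Lambda_*(x)$ for the right side of (b), and let $x\in\overline C$ be nonzero. Let $U$ be one of the representations in Lemma \ref{lem:realize}, embedded isometrically in $\mathcal A$ by Schur's lemma. For $f\in U$ we have $(f,L_\alpha f)=m_\alpha\|q_\alpha f\|^2$. If this vanishes whenever $\ip{\alpha}{x}=0$, then $f$ descends to a function of mean zero on $M_x$. By \eqref{eq:energy}, its energy is the sum in \eqref{eq:Lambda} or \eqref{eq:Lambda-prime}. Hence $\lambda_1(M_x)\le\Lambda_*(x)$.

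For $x\in C$, Corollaries \ref{cor:lower} and \ref{cor:gap} give $\lambda_1(M_x)\ge\gamma(x)=\Lambda_*(x)$. This proves (a), and (b) for such $x$.

For $x\in\partial C$, let $f$ be the pullback of a first eigenfunction of $M_x$, with $\|f\|=1$. Then $f$ has mean zero, and $L_\alpha f=0$ whenever $\ip{\alpha}{x}=0$. As $y\in C$ tends to $x$, formula \eqref{eq:energy} gives
\[
\lambda_1(M_x)=\lim_{y\to x}(f,L_yf)\ge\liminf_{y\to x}\Lambda_*(y)\ge\Lambda_*(x).
\]
The last step holds because \eqref{eq:Lambda} and \eqref{eq:Lambda-prime} are minima of jointly lower semicontinuous functions over compact sets.
\end{proof}

\subsection{Minimal submanifolds}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
(a) The barycenter of $M$ is the origin, so we may replace $\R^N$ by the span of $M$. If $M$ is a product, the coordinates of each factor are eigenfunctions with eigenvalue $n$, so each factor is minimal in a sphere \cite{Tak}. By scaling, it therefore suffices to treat an irreducible $M=M_x$ with $|x|=1$. Theorem \ref{thm:main}(a) and Lemma \ref{lem:PF} give $\lambda_1(M)=n$.

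Let $L_xf=nf$. By Proposition \ref{prop:key}(b) and Lemma \ref{lem:PF}, we have $f\in\N^\perp$. By \eqref{eq:main-ineq} and the strict inequality in Proposition \ref{prop:key}(a), the average $f_0$ vanishes. Then $(f,\G_xf)\ge n\|f\|^2$, so \eqref{eq:split} forces $f\in\mathcal A$ and $\G_xf=nf$. By Lemma \ref{lem:PF}, there is a smooth map $\Phi\colon M\to V$ with $f(p\cdot w)=\ip{wx}{\Phi(p)}$. Its components are combinations of $W$-translates of $f$, so they lie in $\mathcal A$, and $\Phi(p\cdot w)=w^{-1}\Phi(p)$. Therefore $L_\alpha\ip{\xi}{\Phi}=m_\alpha\ip{\alpha}{\xi}\ip{\alpha}{\Phi}$.

Define $\tilde f(\xi(p))=\ip{\xi}{\Phi(p)}$ for $\xi\in C$. By \eqref{eq:metric},
\[
\Delta_{\R^N}\tilde f=\sum_{\alpha\in R_+}\left(m_\alpha\frac{\ip{\alpha}{\Phi}}{\ip{\alpha}{\xi}}-\frac{L_\alpha\ip{\xi}{\Phi}}{\ip{\alpha}{\xi}^2}\right)=0 .
\]
So $\tilde f$ is locally bounded and harmonic outside a closed set of codimension at least two, and it extends harmonically to $\R^N$. Being positively homogeneous of degree one, it is linear. Its restriction to $M$ is $f$.

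(b) Let $V_x$ be the space of $\xi\in V$ orthogonal to all roots that are orthogonal to $x$. The sum in \eqref{eq:Lambda} is a quadratic form on $V_x$ with smallest eigenvalue $\Lambda(x)$. Up to normalization, it is the energy of the function $\ip{a}{\xi(\cdot)}$ on $M_x$. By minimality, $x$ is therefore an eigenvector of this form, with eigenvalue $\dim M_x$.

Let $y\in C$ tend to $x$, and let $\xi\in\overline C$ be a limit point of the unit eigenvectors given by Lemma \ref{lem:perron}. Test vectors in $V_x$ show that $\limsup\Lambda(y)\le\Lambda(x)$. By lower semicontinuity, $\xi$ lies in $V_x$ and attains $\Lambda(x)$. Since $W$ is irreducible, two nonzero vectors in $\overline C$ have positive inner product. So the eigenvectors $\xi$ and $x$ have the same eigenvalue, and $\Lambda(x)=\dim M_x$. This part of the argument does not require $M$ to be balanced. When it is, Theorem \ref{thm:main}(b) finishes the proof.
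\end{proof}

\begin{remark}
By a theorem of El Soufi and Ilias \cite{EI}, a metric that admits a minimal isometric immersion into a sphere by first eigenfunctions maximizes $\lambda_1\operatorname{vol}^{2/n}$ in its conformal class. For $n\ge2$, this applies to all the submanifolds in Theorem \ref{thm:minimal}(a).
\end{remark}

\section{Further perspectives}\label{sec:further}

\subsection{Hypersurfaces and their focal submanifolds}

In rank two, the minima in Theorem \ref{thm:main} can be evaluated in closed form.

\begin{corollary}\label{cor:hyper}
Let $M^n$ be a closed connected isoparametric hypersurface of the unit sphere, with $g\ge3$ principal curvatures and shape operator $A$. Put
\[
\Lambda=\frac12\left(n+|A|^2-\sqrt{(|A|^2-n)^2+4(\tr A)^2}\right).
\]
\begin{enumerate}
\item[(a)] We have $\lambda_1(M)=\Lambda$, unless $g=4$ and the multiplicities satisfy $m_1>2m_2$. In that case $\lambda_1(M)=\min\{\Lambda,\ m_2(\kappa+\kappa^{-1})^2\}$, where $\kappa$ is either principal curvature of multiplicity $m_2$.
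\item[(b)] If $g\in\{3,6\}$, then each focal submanifold has first eigenvalue equal to its dimension. If $g=4$ and $\{i,j\}=\{1,2\}$, then the focal submanifold of dimension $m_i+2m_j$ has first eigenvalue $\min\{m_i+2m_j,\ 4m_j\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The principal curvatures of $M_x$ in the direction $\xi$ are $-\ip{\alpha}{\xi}/\ip{\alpha}{x}$. In the basis formed by $x$ and the unit normal, the quadratic form in \eqref{eq:Lambda} thus has diagonal entries $n$ and $|A|^2$ and off-diagonal entry $-\tr A$. The two positive roots in $R_2$ are orthogonal, and for them $\ip{\alpha}{x}^{-2}$ equals $1+\kappa^2$ and $1+\kappa^{-2}$. This gives (a).

Focal submanifolds of hypersurfaces are minimal \cite{Mun}, so $\Lambda(x)$ is their dimension, as shown in the proof of Theorem \ref{thm:minimal}(b). In the unbalanced case, $\Lambda'(x)=4m_2$ on the wall of a root in $R_1$, and $\Lambda'(x)=\infty$ on the other wall. Since $4m_j<m_i+2m_j$ exactly when $m_i>2m_j$, this gives (b).
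\end{proof}

For multiplicities $(k,1)$ we recover the value $\min\{k+2,4\}$ of \cite[Proposition 1.1]{TY}. In general, Solomon's eigenvalue $4m_2$ is the first eigenvalue whenever it is smaller than the dimension. For $g=6$, the three values left open in \cite[Theorem 1.3]{TXY} are $5$, $5$ and $10$.

\subsection{Isospectral orbits}

Up to a time change, Brownian motion on a manifold of isospectral Hermitian matrices is the Dyson eigenvector flow \cite{BY} with the eigenvalues held fixed. The root system has type $A$, so Theorem \ref{thm:main} gives the following analogue of Aldous' conjecture.

\begin{corollary}
Let $d\ge2$, and let $\beta=1,2,4$ for $\R,\C,\mathbb H$ respectively. Consider the manifold of Hermitian $d\times d$ matrices with eigenvalues $x_1>\dots>x_d$, with the Frobenius metric. Its first eigenvalue is the spectral gap of the random walk on $\{1,\dots,d\}$ with jump rates $\beta/(x_i-x_j)^2$.
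\end{corollary}

\subsection{The rectangular finite free heat flow}

Let $d'>d\ge2$, and let $\mathcal O_x$ be the manifold of real $d\times d'$ matrices with singular values $x_1>\dots>x_d>0$. It is isoparametric of type $B_d$, with dimension $n=d(d'-1)$ and multiplicities $d'-d$ and $1$. Let $H$ be the entropy \eqref{eq:rect-entropy}. In the notation of \cite{CM}, the rectangularity parameter is $d'-d-1$.

\begin{corollary}
The first eigenvalue of $\mathcal O_x$ is the smaller of the following two numbers:
\begin{enumerate}
\item[(i)] the smallest eigenvalue of $-D^2H(x)$;
\item[(ii)] the spectral gap of the random walk on $\{1,\dots,d\}$ with jump rates $(x_i-x_j)^{-2}+(x_i+x_j)^{-2}$.
\end{enumerate}
If $d'-d\le2$, it is always the first. Along the rectangular finite free heat flow $\dot x=\nabla H(x)$, we have
\[
\frac1{\lambda_1(\mathcal O_{x(t)})}\ge2t+\frac{|x(0)|^2}{n},\qquad\lim_{t\to\infty}2t\,\lambda_1(\mathcal O_{x(t)})=1 .
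\]
Equality holds at time $t$ exactly when the $x_i(t)^2$ are proportional to the zeros of the Laguerre polynomial $L_d^{(d'-d-1)}$.
\end{corollary}

\begin{proof}
The two numbers are $\Lambda(x)$ and $\Lambda'(x)$ for $R_1=\{\pm e_i\}$. If $d'-d\le2$, the orbit is balanced and $\Lambda'(x)\ge\gamma(x)=\Lambda(x)$. So the first two claims follow from Theorem \ref{thm:main}.

Along the flow $|x(t)|^2=|x(0)|^2+2nt$, so the inequality is \eqref{eq:upper}. Equality forces $x$ to be an eigenvector of $-D^2H(x)$. Since $-D^2H(x)x=\nabla H(x)$, this means that $\mathcal O_x$ is minimal in its sphere. The converse is Theorem \ref{thm:minimal}(a). By \cite[Theorem 4.1]{CM} and its proof, $x(t)/\sqrt t$ converges to the unique solution $x_*\in C$ of $\nabla H(x_*)=x_*/2$, whose squared coordinates are twice the Laguerre zeros. This identifies the equality case. Finally $\lambda_1(\mathcal O_{x_*})=\frac12$, and $\gamma$ is continuous and homogeneous of degree $-2$, which gives the limit.
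\end{proof}

\end{document}
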